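\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{\bf\Large Global stabilization of the viscous Burgers' equation with memory at the optimal decay rate by Neumann boundary feedback control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Burgers' equation on $(0,1)$ with viscosity $\nu$ and memory kernel $\rho e^{-\delta t}$, where $\nu,\rho,\delta>0$. For every constant steady state we construct a time-invariant Neumann boundary feedback law under which all $L^2$ initial data are stabilized at the rate $\omega=\delta+\rho/\nu$, with no loss in the exponent and no polynomial factor. Away from $t=0$, the state and its time derivative decay at this rate in the $H^2$-norm. The constants are uniform on bounded sets of data. The law uses boundary values, their history, and finitely many linear functionals of the state and the memory variable. We also show that the rate is optimal among all boundary controls: no estimate with a larger exponent holds, even for small multiples of one nonzero smooth compactly supported datum. Moreover, in our $H^2$ estimate the factor $e^{-\omega t}$ cannot be replaced by $o(e^{-\omega t})$ while the accompanying energy estimate is retained.
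\end{abstract}

\noindent\textbf{Keywords:} Burgers' equation with memory, boundary feedback, global stabilization, optimal decay rate, nonsmooth data.

\noindent\textbf{MSC Classification (2020):} 93D15, 93D23, 93B52, 35R09.

\section{Introduction.}
The subject of this article is the boundary control problem
\begin{gather}
y_t+yy_x-\nu y_{xx}-\rho\int_0^t e^{-\delta(t-t')}y_{xx}(x,t')\,dt'=0,\qquad (x,t)\in(0,1)\times(0,\infty),\label{model}\\
y_x(0,t)=v_0(t),\qquad y_x(1,t)=v_1(t),\qquad y(x,0)=y_0(x),\label{modelbc}
\end{gather}
with parameters $\nu,\rho,\delta>0$ and control inputs $v_0,v_1$. Equations of this kind are simple models of viscoelastic flow. We ask how fast the inputs can drive $y$ to a constant $w_d$ when $y_0$ is arbitrary.

For $\rho=0$, Krstic \cite{K} obtained global stabilization by a cubic boundary law, and Kundu and Pani \cite{KP} analyzed its finite element approximation. Without memory, arbitrarily large decay rates can be reached; see, for instance, Xiao and Zhang \cite{XZ}. The work closest to ours is that of Singh and Kundu \cite{SK}, who extended the cubic law to \eqref{model}--\eqref{modelbc}. Their Theorem 2.1 gives global decay in the $H^2$-norm, for $H^3$ data satisfying compatibility conditions, at rates
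\begin{equation}\label{oldrate}
\alpha\le\tfrac12\min\{\nu,\ \delta,\ c_0+w_d,\ c_1+w_d\},
\end{equation}
where $c_0,c_1>0$ are the gains. This bound does not involve $\rho$ and tends to zero with $\nu$ or $\delta$.

Larger rates are known in linear and local settings, where the relevant number is
\[
\omega:=\delta+\frac{\rho}{\nu}.
\]
The eigenvalues of the linearized equation accumulate at $-\omega$. Akram and Mitra \cite{AM} stabilize the Burgers' equation with memory locally, by an interior control, at rates below $\omega$. Sistla, Akram, Mitra and Natarajan \cite{SAMN} compute such controllers for the heat equation with memory and observe that bounded finite rank feedback cannot exceed $\omega$. Sistla and Natarajan \cite{SN} include linear advection, again for rates below $\omega$. Dirichlet boundary feedback for equations with memory is studied in \cite{Mu,BAM}, with local results in the nonlinear case.

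We have two aims. The first is to attain the rate $\omega$ itself, for the nonlinear equation and for data of any size. The second is to show that no control does better. Since $-\omega$ is an accumulation point of the spectrum, there is no spectral gap at this rate. We know of no earlier result that attains it for \eqref{model}, even locally. Our contributions are the following.
\begin{itemize}
\item We modify the law of \cite{SK} so that every $L^2$ datum is stabilized at the rate $\omega$. For $t\ge\tau>0$ the estimate covers the $H^2$-norms of the state and of its time derivative, and both inputs (Theorem \ref{main}). No compatibility conditions are needed. For the parameters $\nu=0.1$, $\rho=\delta=1$ of \cite[Example 5.1]{SK}, the guaranteed rate rises from $0.05$ to $11$.
\item We prove that the closed loop system is globally well posed for $L^2$ data (Theorem \ref{wp}).
\item We show that the exponent, the time factor and the Sobolev index of the state in Theorem \ref{main} are optimal among all controls (Theorems \ref{opt1} and \ref{opt2}).
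\end{itemize}
The price is a richer controller. Besides boundary values and their history, it uses finitely many linear functionals of the state and of the memory variable.

We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2=L^2(0,1)$, and $\norm{\cdot}_j$ for the norm of $H^j=H^j(0,1)$. The space of finite measures on $[0,1]$ is $\cM\subset(H^1)'$, and $\Delta_0,\Delta_1$ are the Dirac masses at $0$ and $1$. The letters $c,C$ stand for positive constants that may change from line to line. Four standard facts will be used.
\begin{itemize}
\item\textbf{Interpolation inequalities:} $\norm{f}_\infty^2\le\norm f^2+2\norm f\norm{f_x}$, and $\norm{f_x}_\infty^2\le\eta\norm{f_{xx}}^2+C_\eta\norm f^2$ for every $\eta>0$.
\item\textbf{Singular Gr\"onwall inequality \cite[Lemma 7.1.1]{He}:} If $0\le f\in L^1(0,1)$ and $f(t)\le K_0t^{-1/2}+C\int_0^t(t-t')^{-3/4}f(t')\,dt'$, then $f(t)\le C'K_0t^{-1/2}$, where $C'$ depends only on $C$.
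\item\textbf{Coercive operators \cite[Section 3.6]{Ta}:} Let $V\subset H\subset V'$ be a Gelfand triple and let $A:V\to V'$ be bounded and coercive. Then $-A$ generates an analytic semigroup $S(t)$ on $V'$ and on $H$, with $\norm{S(t)}_{V'\to H}+\norm{S(t)}_{H\to V}\le Ct^{-1/2}$. The inverse $(\lambda+A)^{-1}:V'\to V$ exists and is uniformly bounded in a closed sector with vertex $0$ and half-angle larger than $\pi/2$ about the positive axis.
\item\textbf{Analytic Fredholm theorem:} Suppose that a holomorphic family of operators of the form ``invertible plus compact'' on a connected open set is invertible at one point. Then its inverse is meromorphic, with principal parts of finite rank.
\end{itemize}

Every constant $w_d$ is a steady state of \eqref{model}. By the symmetry $y(x,t)\mapsto-y(1-x,t)$ we may take $b:=w_d\ge0$. Put $\kappa=\rho/\nu$, so that $\omega=\delta+\kappa$, and define
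\[
w=y-w_d,\qquad m(t)=\int_0^te^{-\delta(t-t')}w(t')\,dt',\qquad z=m_x,\qquad u=w+\kappa m=m_t+\omega m .
\]
With $w_0=y_0-w_d$, equation \eqref{model} becomes
\begin{equation}\label{pde}
w_t+(b+w)w_x=\nu u_{xx},\qquad m_t+\delta m=w,\qquad w(\cdot,0)=w_0,\quad m(\cdot,0)=0 .
\end{equation}
Fix $c_0,c_1>0$ and, as in \cite{SK}, let $k_i=c_i+b$ and $\gamma_i=2/(9c_i)$. Our feedback laws are
\begin{align}
\nu v_0&=k_0\big(w(0,t)+\kappa m(0,t)\big)+\gamma_0w^3(0,t)-\rho z(0,t)-\omega\xi,\label{v0}\\
\nu v_1&=-k_1w(1,t)-\gamma_1w^3(1,t)-\rho z(1,t)+g,\label{v1}\\
\xi'+2\omega\xi&=\gamma_0w^3(0,t),\qquad \xi(0)=0,\label{xi}
\end{align}
where the scalar feedback $g$ is defined in \eqref{g} below. Deleting the terms $\kappa m(0,t)$, $\xi$ and $g$ gives the laws of \cite{SK}. The term $\kappa m(0,t)$ leaves only finitely many eigenvalues in $\re\lambda\ge-\omega$ (compare Remark \ref{rem}), and $g$ moves them. The filter $\xi$ puts the nonlinear flux at $x=0$ in the form $\xi'+\omega\xi$, whose Laplace transform vanishes at $-\omega$.

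For the weak formulation, let
\[
a(\phi,\psi)=\nu(\phi_x,\psi_x)+k_0\phi(0)\psi(0),\qquad d(\phi,\psi)=b(\phi_x,\psi)+k_1\phi(1)\psi(1).
\]
Let $H=L^2\times H^1$ with $\norm{(w,m)}_H^2=\norm w^2+\kappa a(m,m)$, and let $V=H^1\times H^1$, so that $V'=(H^1)'\times H^1$. For $X=(w,m)\in V$ define
\[
\langle AX,(\phi,\psi)\rangle=a(w+\kappa m,\phi)+d(w,\phi)+\kappa a(\delta m-w,\psi).
\]
The operator $A$ is coercive, because
\[
\langle AX,X\rangle=\nu\norm{w_x}^2+(k_0-\tfrac b2)w^2(0)+(k_1+\tfrac b2)w^2(1)+\kappa\delta\,a(m,m).
\]
The closed loop system consists of \eqref{xi} and
\begin{equation}\label{weak}
X_t+AX=(N,0),\qquad N=-ww_x-\big(\gamma_0w^3(0,t)-\omega\xi\big)\Delta_0+\big(g-\gamma_1w^3(1,t)\big)\Delta_1 .
\end{equation}
A \emph{weak solution} is a pair $(X,\xi)$ satisfying these equations, with $X\in C([0,\infty);H)\cap L^2_{loc}([0,\infty);V)$ and $\xi$ locally absolutely continuous. We shall use the functionals
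\[
E=\tfrac12\norm X_H^2+\tfrac38\,(2\omega/\gamma_0)^{1/3}|\xi|^{4/3},\qquad
D=\norm X_V^2+w^4(0,t)+w^4(1,t)+|\xi|^{4/3},
\]
which satisfy $E\le CD$.

Section \ref{s2} completes the design of the controller and proves the decay estimates. Section \ref{s3} treats existence and uniqueness, and Section \ref{s4} optimality. Section \ref{s5} closes with a short summary.

\section{Stabilization.}\label{s2}
We first construct $g$. We then prove decay at some rate, at every rate below $\omega$, and finally at the rate $\omega$.

\subsection{Construction of the Controller.}
\begin{lemma}\label{Lenergy}
For any $g\in L^2_{loc}[0,\infty)$ and any initial state in $H\times\R$, a weak solution satisfies
\[
E'=-\widetilde D+g\,w(1,t),\qquad cD\le\widetilde D\le CD .
\]
Here, with $p$ the real root of $\gamma_0p^3=2\omega\xi$ and with the argument $t$ suppressed,
\begin{equation}\label{Dt}
\widetilde D=\langle AX,X\rangle+\frac{w^3(1)-w^3(0)}3+\gamma_1w^4(1)+\frac{\gamma_0}2w^4(0)+\frac{\gamma_0}2\big(w(0)-p\big)\big(w^3(0)-p^3\big).
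\end{equation}
\end{lemma}
\begin{proof}
On bounded time intervals, interpolation gives $w(i,\cdot)\in L^4$, and $\norm{ww_x}_\cM\le\norm w\norm{w_x}$ belongs to $L^2$. Thus $X_t$ is the sum of an element of $L^2(V')$ and of $L^{4/3}$ multiples of $(\Delta_i,0)$. Mollification in time therefore justifies testing \eqref{weak} with $X$. The derivative of the second term of $E$ is $\frac12p\xi'=\frac{\gamma_0}2p(w^3(0)-p^3)$, and $\omega\xi=\frac{\gamma_0}{2}p^3$. Adding the two contributions gives the identity.

For the bounds, use $\frac13|w(i)|^3\le\frac{c_i}2w^2(i)+\frac{\gamma_i}4w^4(i)$. The remaining quartic form $\frac12w^4(0)+(w(0)-p)(w^3(0)-p^3)$ is positive away from the origin, so it is comparable to $w^4(0)+p^4$.
\end{proof}
The treatment of the cubic terms is that of \cite{K,SK}. The sign of the last term in \eqref{Dt} is an elementary case of the multiplier principle of Zames and Falb \cite{ZF}.

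The next lemma controls the resolvent near $-\omega$. In spectral arguments the spaces are complexified, the forms are extended bilinearly, and we always write $s=\lambda+\omega$.

\begin{lemma}\label{Lres}
There are $s_0,C>0$ with the following property. Let $\re s\ge0$, $0<|s|\le s_0$, $f\in L^2$ and $f_0,f_1\in\mathbb C$. If $X=(w,m)\in V$ solves
\[
(\lambda+A)X=(f+sf_0\Delta_0+f_1\Delta_1,\,0),
\]
then
\[
\norm w+\norm m+\norm{w+\kappa m}_1\le C\varpi,\qquad \varpi:=\norm f+|f_0|+|f_1| .
\]
\end{lemma}
\begin{proof}
The second component of the equation gives $w=(s-\kappa)m$ and $w+\kappa m=sm$. It thus suffices to show $\norm m+|s|\norm{m'}\le C\varpi$. Put $\mu=\nu s/(\kappa-s)$, $\tilde f=f/(s-\kappa)$ and $\tilde f_1=f_1/(s-\kappa)$. The first component says that $m\in H^2$ and
\begin{equation}\label{bvp}
\mu m''+bm'+\lambda m=\tilde f,\qquad k_0m(0)-\nu m'(0)=f_0,\qquad k_1m(1)-\mu m'(1)=\tilde f_1 .
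\end{equation}
Below, $s_0$ is decreased whenever necessary.

\emph{The case $b>0$.} The polynomial $\mu r^2+br+\lambda$ has a root $r_2$ that tends to $\omega/b$ as $s\to0$. The other root is $r_1=-b/\mu-r_2$. Since $\re(1/\mu)=\frac\kappa\nu\re\frac1s-\frac1\nu\ge-\frac1\nu$, we have $\re r_1\le C$. The functions $Y=\mu(m'-r_2m)$ and $J=\mu(m'-r_1m)$ satisfy
\[
Y'-r_1Y=\tilde f,\qquad J'-r_2J=\tilde f,\qquad J-Y=(b+2\mu r_2)m .
\]
Integrating the first equation from $x=0$ and using the boundary condition there, we get
\[
\norm Y_\infty\le C\big(|\mu|\norm m_\infty+\varpi\big).
\]
The condition at $x=1$ reads $(k_1-\mu r_2)m(1)=Y(1)+\tilde f_1$. Hence $|m(1)|+|J(1)|\le C(\norm Y_\infty+\varpi)$. Integrating the second equation from $x=1$ gives the same bound for $\norm J_\infty$. The third relation now yields $\norm m_\infty\le C(|\mu|\norm m_\infty+\varpi)$. For small $s$ we conclude that $\norm m_\infty+\norm Y_\infty\le C\varpi$. As $\mu m'=Y+\mu r_2m$, the claim follows.

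\emph{The case $b=0$.} Let $r$ be the principal square root of $-\lambda/\mu=(\omega-s)(\kappa-s)/(\nu s)$. For small $s$ with $\re s\ge0$, the number $|r|$ is comparable to $|s|^{-1/2}$ and $\re r\ge|r|/2$. Now put $Y=m'-rm$ and $J=m'+rm$, so that $Y'+rY=J'-rJ=\tilde f/\mu$. Integrate for $Y$ from $0$ and for $J$ from $1$. Since $|\mu|^{-1}\le C|r|^2$,
\begin{gather*}
|Y(1)|\le e^{-|r|/2}|Y(0)|+C|r|^{3/2}\varpi,\qquad |J(0)|\le e^{-|r|/2}|J(1)|+C|r|^{3/2}\varpi,\\
\norm Y+\norm J\le C|r|^{-1/2}\big(|Y(0)|+|J(1)|\big)+C|r|\varpi .
\end{gather*}
Insert $m=(J-Y)/(2r)$ and $m'=(J+Y)/2$ in the boundary conditions. Because $|r|\to\infty$ and $\mu r\to0$, they give
\[
|Y(0)|\le C\big(|J(0)|+\varpi\big),\qquad |J(1)|\le C\big(|Y(1)|+|r|\varpi\big).
\]
For large $|r|$ these inequalities imply $|Y(0)|+|J(1)|\le C|r|^{3/2}\varpi$, and then $\norm Y+\norm J\le C|r|\varpi$. Thus $\norm m\le C\varpi$ and $\norm{m'}\le C|s|^{-1/2}\varpi$.
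\end{proof}

\begin{lemma}\label{Lspec}
The part $\Sigma$ of the spectrum of $-A$ in $\{\re\lambda\ge-\omega\}\setminus\{-\omega\}$ consists of finitely many eigenvalues of finite algebraic multiplicity, all with negative real part. Let $\Pi:V'\to V$ be the associated spectral projection. Then:
\begin{itemize}
\item[(i)] $(\lambda+A)^{-1}(I-\Pi):V'\to V$ is uniformly bounded for $\re s\ge0$, $|s|\ge s_0$;
\item[(ii)] $\norm{S(t)(I-\Pi)}_{V'\to H}\le C_\beta t^{-1/2}e^{-\beta t}$ for every $\beta<\omega$;
\item[(iii)] if $F$ is the matrix of $-A$ in a real basis of the range of $\Pi$, and $G$ is the coordinate vector of $\Pi(\Delta_1,0)$, then the pair $(F,G)$ is controllable.
\end{itemize}
\end{lemma}
\begin{proof}
The equation $(\lambda+A)(w,m)=(f,h)$ is equivalent to $w=(\lambda+\delta)m-h$ and
\[
T(\lambda)m:=s\,a(m,\cdot)+(\lambda+\delta)\big[\lambda(m,\cdot)+d(m,\cdot)\big]=f+a(h,\cdot)+\lambda(h,\cdot)+d(h,\cdot).
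\]
For $s\ne0$, the operator $T(\lambda):H^1\to(H^1)'$ is invertible plus compact. It is invertible for $\re\lambda\ge0$ by coercivity of $A$. Hence $(\lambda+A)^{-1}$ is meromorphic in $\mathbb C\setminus\{-\omega\}$, with principal parts of finite rank. In the half-plane $\re s\ge0$ it exists and is bounded for large $|s|$, and by Lemma \ref{Lres} it has no pole with $0<|s|\le s_0$. So $\Sigma$ is finite. It is symmetric under conjugation, so $\Pi$ is real.

The singularities of $(\lambda+A)^{-1}(I-\Pi)$ on $\Sigma$ are removable, which proves (i). The spectrum of $-A$ on $\ker\Pi$ lies in $\re\lambda\le-\omega$. For an analytic semigroup the growth bound equals the spectral bound, and (ii) follows.

For (iii) we use the Hautus test. If it fails, there are $\lambda\in\Sigma$ and a nonzero $(\phi,\psi)\in V$ such that $\phi(1)=0$ and $\langle(\lambda+A)X,(\phi,\psi)\rangle=0$ for all $X\in V$. Taking $X=((\lambda+\delta)m,m)$ gives $\langle T(\lambda)m,\phi\rangle=0$ for all $m\in H^1$. In particular,
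\[
-\nu s\phi''+(\lambda+\delta)(\lambda\phi-b\phi')=0,\qquad \nu s\phi'(1)+(\lambda+\delta)(b+k_1)\phi(1)=0 .
\]
As $s\ne0$, we get $\phi(1)=\phi'(1)=0$, and so $\phi=0$. Taking $X=(w,0)$ then gives $a(w,\psi)=0$ for all $w$. Thus $\psi=0$, a contradiction.
\end{proof}

Let $\Gamma X$ be the coordinate vector of $\Pi X$, and put $q=\Gamma X$. Following the classical modal approach \cite{Tr}, choose a row vector $K$ such that the eigenvalues of $F+GK$ have real parts less than $-2\omega$. The feedback $Kq$ will be turned on gradually as $E$ decreases. The problem of combining a global controller with a prescribed local one is studied for finite dimensional systems in \cite{PP,BSA}, and we use the convex parametrization of stabilizing gains \cite{BEFB}.

Both $F$ and $F+GK$ are Hurwitz. Hence there are positive definite matrices $Q_0,Q_1$ with
\[
FQ_0+Q_0F^T=-I,\qquad (F+GK)Q_1+Q_1(F+GK)^T=-I .
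\]
For $0\le\theta\le1$ set $Q_\theta=(1-\theta)Q_0+\theta Q_1$ and $K_\theta=\theta KQ_1Q_\theta^{-1}$. Then
\begin{equation}\label{path}
(F+GK_\theta)Q_\theta+Q_\theta(F+GK_\theta)^T=-I .
\end{equation}
Fix a smooth function $\vartheta:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a parameter $\varepsilon>0$ we define
\begin{equation}\label{g}
g=K_\theta\,q,\qquad \theta=\vartheta\big(\varepsilon\log(1/E)-2\big),
\end{equation}
with $\theta=1$ when $E=0$. If $\Sigma$ is empty, then $g=0$. Since $\theta$ is a smooth function of $E\in[0,\infty)$,
\begin{equation}\label{glip}
|g|\le C\norm X_H,\quad\text{and $g$ is Lipschitz on bounded subsets of $H\times\R$.}
\end{equation}
By Theorem \ref{wp}, whose proof uses only Lemma \ref{Lenergy} and \eqref{glip}, the closed loop system has a unique global weak solution.

\subsection{Decay Estimates.}
\begin{lemma}\label{Lglobal}
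For every sufficiently small $\varepsilon$ there are $\alpha,C>0$, independent of the initial state, such that
\[
E(t)+\int_t^\infty D(t')\,dt'\le Ce^{-2\alpha(t-t_0)}E(t_0),\qquad t\ge t_0\ge0 .
\]
\end{lemma}
\begin{proof}
Let $\chi=\vartheta(\varepsilon\log(1/E)-1)$ and consider the Lyapunov functional
\[
L=E+\Lambda\chi\,q^TQ_\theta^{-1}q,\qquad\Lambda>0 .
\]
In this proof, $c$ and $C$ do not depend on $\varepsilon$ or $\Lambda$. Note that $\theta^2\le\chi$, and that $\chi>0$ implies $E<e^{-1/\varepsilon}$. From Lemma \ref{Lenergy} and $|g|\le C\theta|q|$ we obtain
\[
E'\le-cD+C\chi|q|^2,\qquad |E'|\le CD .
\]
Since $|q|^2\le CE$, the logarithm in the definitions of $\chi$ and $\theta$ gives
\[
\big(|\chi'|+|\theta'|\big)|q|^2\le C\varepsilon|E'|\le C\varepsilon D .
\]
Put $N_0=N-g\Delta_1$. Applying $\Gamma$ to \eqref{weak} yields
\begin{equation}\label{qeq}
q'=(F+GK_\theta)q+\Gamma(N_0,0).
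\end{equation}
We have $\norm{N_0}_\cM\le C(D+E^{3/4})$, so $|q|\norm{N_0}_\cM\le CE^{1/4}D$ whenever $E\le1$. Together with \eqref{path}, these estimates give
\[
L'\le-cD+(C-c\Lambda)\chi|q|^2+C\Lambda\big(e^{-1/(4\varepsilon)}+\varepsilon\big)D .
\]
Choose first $\Lambda$ large and then $\varepsilon$ small, so that $L'\le-\frac c2D$. Since $E\le L\le(1+C\Lambda)E$ and $E\le CD$, the assertion follows.
\end{proof}

From now on $\varepsilon$ is fixed as in Lemma \ref{Lglobal}. The initial state is $X(0)=(w_0,0)$, $\xi(0)=0$, with $\norm{w_0}\le R$, and constants may depend on $R$. The following smoothing estimate takes the place of compatibility conditions.

\begin{lemma}\label{Lsmooth}
We have $X\in C^1((0,\infty);V)$, and $u$ is locally Lipschitz on $(0,\infty)$ with values in $H^2$. For $0<\tau\le\frac12$ and $t\ge\tau$,
\[
\norm{X(t)}_V+\norm{X_t(t)}_V+\norm{u(t)}_2+\norm{u_t(t)}_2+|g'(t)|\le C_\tau E(t-\tau)^{1/2}.
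\]
\end{lemma}
\begin{proof}
The system is autonomous and $E\le CR^2$. After a shift in time, it suffices to bound the left side by $C\mathsf e$ on compact subintervals of $(0,1)$, for an arbitrary initial state with $\mathsf e:=E(0)^{1/2}\le CR$. For $0<h\le1$ write $X^h(t)=(X(t+h)-X(t))/h$, and similarly $w^h$ and $\xi^h$.

\emph{Step 1.} Let
\[
\mathcal J^2=\sup_{0\le t\le1}t^2\big(\norm{X^h}_H^2+|\xi^h|^2\big)+\int_0^1t^2\norm{X^h}_V^2\,dt .
\]
Apply the difference estimate \eqref{diff} to the solution and its translate, and use \eqref{glip}. After multiplication by $t^2$, Gr\"onwall's inequality and Lemma \ref{Lglobal} give
\[
\mathcal J^2\le C\int_0^1\big(\langle X^h,tX^h\rangle+t|\xi^h|^2\big)\,dt .
\]
By \eqref{xi}, \eqref{weak} and Lemma \ref{Lglobal}, we can write $X_t=\mathsf f+\sum_i\mathsf f_i\,(\Delta_i,0)$, where
\[
\norm{\mathsf f}_{L^2(0,2;V')}+\sum_i\norm{\mathsf f_i}_{L^{4/3}(0,2)}+\norm{\xi'}_{L^1(0,2)}\le C\mathsf e .
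\]
The quotients $X^h$ and $\xi^h$ are time averages of $X_t$ and $\xi'$, so they obey the same bounds on $(0,1)$. On the other hand, by interpolation,
\[
\norm{tX^h}_{L^2(0,1;V)}+\sum_i\norm{tw^h(i,\cdot)}_{L^4(0,1)}+\norm{t\xi^h}_{L^\infty(0,1)}\le C\mathcal J .
\]
Hence $\mathcal J^2\le C\mathsf e\mathcal J$, that is, $\mathcal J\le C\mathsf e$ uniformly in $h$. In particular $\norm{tX_t}_{L^2(0,1;V)}\le C\mathsf e$. Since also $\norm X_{L^2(0,1;V)}\le C\mathsf e$, we get $\norm X_V\le C\mathsf e$ on compact subintervals.

\emph{Step 2.} By interpolation, the first component of $S(t)^*$ maps $H$ to $C[0,1]$ with norm at most $Ct^{-1/4}$ for $t\le1$. Duality and analyticity give, for $f\in\cM$, $j=0,1$ and $0<t\le1$,
\begin{equation}\label{kernel}
\norm{S^{(j)}(t)(f,0)}_H\le Ct^{-j-1/4}\norm f_\cM,\qquad \norm{S^{(j)}(t)(f,0)}_V\le Ct^{-j-3/4}\norm f_\cM .
\end{equation}
The first component is therefore bounded in $C[0,1]$ by $Ct^{-j-1/2}\norm f_\cM$. The map $(X,\xi)\mapsto N\in\cM$ is Lipschitz on bounded subsets of $V\times\R$. For $t_1<t$ in a compact subinterval and small $h$, Duhamel's formula and Step 1 yield
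\[
\norm{X^h(t)}_V\le C\mathsf e\,(t-t_1)^{-1/2}+C\int_{t_1}^t(t-t')^{-3/4}\norm{X^h(t')}_V\,dt' .
\]
By the singular Gr\"onwall inequality, $X$ is Lipschitz in $V$ with constant $C\mathsf e$ on compact subintervals. The same then holds for $ww_x$ in $L^2$ and for $\xi$, $\xi'$, $g$ and $q'$.

\emph{Step 3.} Letting $h\to0$ we find, for almost every $t_1$,
\[
X_t(t)=S(t-t_1)X_t(t_1)+\int_{t_1}^tS(t-t')(N_t(t'),0)\,dt',\qquad\norm{N_t}_\cM\le C\mathsf e .
\]
If a kernel is $O(t^{-\sigma})$ and its derivative is $O(t^{-\sigma-1})$, with $0<\sigma<1$, then its convolution with a bounded function is $C^{1-\sigma}$. By \eqref{kernel}, $X_t$ is thus locally $C^{1/4}$ in $V$, and $w_t(i,\cdot)$ is locally $C^{1/2}$, with norms at most $C\mathsf e$. The cube root $p$ is locally $C^{1/3}$. By \eqref{Dt}, so are $E'$ and $\theta'$, with bounded norms.

Consequently $N_t$ is the sum of $-(ww_x)_t\in C^{1/4}(L^2)$ and of $C^{1/3}$ multiples of $\Delta_0,\Delta_1$, all with local norms at most $C\mathsf e$. We may differentiate once more:
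\[
X_{tt}(t)=S'(t-t_1)X_t(t_1)+S(t-t_1)(N_t(t),0)+\int_{t_1}^tS'(t-t')\big(N_t(t')-N_t(t),0\big)\,dt' .
\]
The $H$-norm of the integrand is at most $C\mathsf e\big((t-t')^{-1+1/4}+(t-t')^{-5/4+1/3}\big)$, which is integrable. Hence $\norm{w_{tt}}\le C\mathsf e$ on compact subintervals. The bounds for $u$ and $u_t$ follow from $\nu u_{xx}=w_t+(b+w)w_x$ and its time derivative.
\end{proof}

The spatial regularity of $m$ comes from a change of variable similar to one used in viscoelasticity \cite{Pe}.

\begin{lemma}\label{Lmem}
Every distributional solution $w\in C([0,\infty);L^2)\cap L^2_{loc}([0,\infty);H^1)$ of \eqref{pde} satisfies $m\in C([0,\infty);H^2)$ and
\begin{equation}\label{mem}
\nu m_{xx}(t)-w(t)=-e^{-\omega t}w_0+\int_0^te^{-\omega(t-t')}\big(bw_x-\omega w+ww_x\big)(t')\,dt' .
\end{equation}
For the closed loop solution and $t>0$, we have $w(t)\in H^2$, the conditions $w_x(i,t)=v_i(t)$ hold with $v_i$ given by \eqref{v0}--\eqref{v1}, and
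\begin{equation}\label{robin}
\nu m_x(0,t)=k_0m(0,t)+\xi(t).
\end{equation}
\end{lemma}
\begin{proof}
Since $u=m_t+\omega m$, equation \eqref{pde} gives
\[
(\partial_t+\omega)(\nu m_{xx}-w)=bw_x-\omega w+ww_x
\]
in distributions. The right side is in $L^1_{loc}([0,\infty);L^2)$, because $\norm{ww_x}\le C\norm w_1^2$. This proves the first assertion.

For the closed loop solution, Lemma \ref{Lsmooth} shows that $w=u-\kappa m\in H^2$ for $t>0$. Integration by parts in \eqref{weak} gives
\begin{equation}\label{flux}
\nu u_x(0,t)=k_0u(0,t)+\xi'+\omega\xi,\qquad \nu u_x(1,t)=-k_1w(1,t)+g_1,
\end{equation}
where $g_1:=g-\gamma_1w^3(1,t)$. As $\nu u_x=\nu w_x+\rho z$, these are \eqref{v0} and \eqref{v1}. The first identity says that $e^{\omega t}(\nu m_x(0,t)-k_0m(0,t)-\xi)$ is constant for $t>0$. This function is continuous up to $t=0$ and vanishes there, which proves \eqref{robin}.
\end{proof}

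\begin{lemma}\label{Lsub}
For every $\beta<\omega$ we have $E(t)\le C_\beta e^{-2\beta t}\norm{w_0}^2$. Moreover, for $t\ge\frac12$,
\begin{gather}
|\xi|+|\xi'|\le Ce^{-3\omega t/2}\norm{w_0}^{3/2},\label{fast1}\\
\norm{ww_x}+|g_1|+|q|+|q'|+\norm N_\cM+\norm{N_t}_\cM\le Ce^{-3\omega t/2}\norm{w_0}.\label{fast2}
\end{gather}
\end{lemma}
\begin{proof}
By Lemma \ref{Lglobal}, the bound for $E$ holds for some $\beta\in(0,\omega)$, and there is $T=T(R)\ge1$ such that $\theta=1$ for $t\ge T$.

Assume the bound for some $\beta\in(0,\omega)$, and let $t\ge\frac12$. Lemma \ref{Lsmooth} gives $\norm w_1+\norm{w_t}_1\le Ce^{-\beta t}\norm{w_0}$. Since $|\xi(\frac12)|\le CE(\frac12)^{3/4}$, equation \eqref{xi} and the definition of $N_0$ yield
\[
|\xi|+|\xi'|+|\xi''|\le Ce^{-2\beta t}\norm{w_0}^{3/2},\qquad \norm{ww_x}+\norm{N_0}_\cM+\norm{\partial_tN_0}_\cM\le Ce^{-2\beta t}\norm{w_0}.
\]
For $t\ge T$, the matrix in \eqref{qeq} is $F+GK$, whose spectrum lies in $\re\lambda<-2\omega$. On $[\frac12,T]$ we use Lemma \ref{Lsmooth}. It follows that
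\[
|q|+|q'|+|g|+|g'|+|g_1|+\norm N_\cM+\norm{N_t}_\cM\le Ce^{-2\beta t}\norm{w_0}.
\]
Apply Duhamel's formula to $(I-\Pi)X$, starting at $t=1$. By Lemma \ref{Lspec}(ii), $\norm X_H\le Ce^{-\beta't}\norm{w_0}$ for every $\beta'<\min\{2\beta,\omega\}$. Also $|\xi|^{4/3}\le Ce^{-8\beta t/3}\norm{w_0}^2$. So the bound for $E$ holds with every exponent below $\min\{4\beta/3,\omega\}$.

Finitely many repetitions reach any prescribed exponent below $\omega$. The choice $\beta=3\omega/4$ in the displayed estimates gives \eqref{fast1} and \eqref{fast2}.
\end{proof}

To reach the rate $\omega$, we rescale:
\[
W=e^{\omega t}w,\qquad M=e^{\omega t}m,\qquad U=e^{\omega t}u=M_t,\qquad \Xi=e^{\omega t}\xi,\qquad\text{so that}\quad W=U-\kappa M .
\]
We first estimate the lower order norms in the frequency domain.

\begin{lemma}\label{Llow}
There holds
\[
\sup_{t\ge1}\big(\norm W^2+\norm M^2\big)+\int_1^\infty\big(\norm W^2+\norm{W_t}^2+\norm U_1^2\big)\,dt\le C\norm{w_0}^2 .
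\]
\end{lemma}
\begin{proof}
Write $\widehat X(\lambda)=\int_0^\infty e^{-\lambda t}X\,dt$. By Lemmas \ref{Lsmooth} and \ref{Lsub}, this converges in $V$ for $\re s>0$. We have $N=-ww_x-(\xi'+\omega\xi)\Delta_0+g_1\Delta_1$, and $m$ and $\xi$ vanish at $t=0$. Hence
\[
(\lambda+A)\widehat X=\big(w_0-\widehat{ww_x}-s\widehat\xi\,\Delta_0+\widehat{g_1}\,\Delta_1,\ 0\big).
\]
Lemma \ref{Lglobal} on $(0,1)$ and Lemma \ref{Lsub} on $(1,\infty)$ show that
\[
\int_0^\infty e^{\omega t}\big(\norm{ww_x}+|\xi|+|g_1|\big)\,dt\le C\norm{w_0}.
\]
Lemma \ref{Lres} therefore gives $\norm{\widehat w}+\norm{\widehat u}_1\le C\norm{w_0}$ for $\re s>0$, $|s|\le s_0$.

Let $\zeta(t)=\vartheta(2t-1)$. The transform of $(1-\zeta)X$ is bounded in $V$ by $C\norm{w_0}$ for $\re s\ge0$. Thus
\begin{equation}\label{lowf}
\norm{\widehat{\zeta w}}+\norm{\widehat{\zeta u}}_1\le C\norm{w_0},\qquad\re s>0,\quad |s|\le s_0 .
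\end{equation}
For $|s|\ge s_0$ we use the equation $(\zeta X)_t+A(\zeta X)=\mathcal F$, where $\mathcal F=\zeta(N,0)+\zeta'X$. It gives
\[
\widehat{\zeta X}=\widehat{\zeta\Pi X}+(\lambda+A)^{-1}(I-\Pi)\widehat{\mathcal F}.
\]
By \eqref{fast2} and Lemma \ref{Lsmooth}, the norms of $e^{\omega t}\zeta\Pi X$ in $H^1(\R;V)$ and of $e^{\omega t}\mathcal F$ in $H^1(\R;V')$ are at most $C\norm{w_0}$. Lemma \ref{Lspec}(i) and Plancherel's theorem then yield
\begin{equation}\label{highf}
\int_{\re s=\sigma,\ |s|\ge s_0}(1+|s|^2)\norm{\widehat{\zeta X}}_V^2\,|ds|\le C\norm{w_0}^2,\qquad0<\sigma\le1 .
\end{equation}
Combining \eqref{lowf} and \eqref{highf} and using Plancherel's theorem again, we obtain
\[
\int_0^\infty e^{-2\sigma t}\big(\norm{\zeta W}^2+\norm{(\zeta W)_t}^2+\norm{\zeta U}_1^2\big)\,dt\le C\norm{w_0}^2 .
\]
Letting $\sigma\downarrow0$ proves the integral bound. Since $\kappa M=U-W$ and $M_t=U$, both $W$ and $M$ are bounded by $C\norm{w_0}$ in $H^1(1,\infty;L^2)$. This gives the bound for the supremum.
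\end{proof}

The remaining norms of $M$ come from an energy estimate with an exponential weight in space.

\begin{lemma}\label{Ltop}
There holds
\[
\sup_{t\ge1}\norm M_2^2+\int_1^\infty\norm{M_x}^2\,dt\le C\norm{w_0}^2 .
\]
\end{lemma}
\begin{proof}
Let $P=\nu M_{xx}-W$ and $B=e^{\omega t}ww_x$. By \eqref{mem},
\[
P_t=bW_x-\omega W+B,\qquad\text{and so}\qquad \nu U_{xx}=-b\kappa M_x+Z,\quad Z:=bU_x-\omega W+W_t+B .
\]
Set
\[
\ell(t)=\norm W+\norm{W_t}+\norm U_1+\norm B+|\Xi|+|\Xi'|,\qquad G_1=e^{\omega t}g_1 .
\]
Then $\norm M+\norm Z\le C\ell$. By Lemmas \ref{Lsub} and \ref{Llow},
\begin{equation}\label{ell}
\Big(\int_1^\infty\ell^2\,dt\Big)^{1/2}+\int_1^\infty\big(\norm B+|G_1|\big)\,dt\le C\norm{w_0}.
\end{equation}
With the weight $\varphi(x)=e^{-2bx/\nu}$ we have
\begin{equation}\label{Pid}
\frac12\frac d{dt}(\varphi P,P)=\nu b(\varphi W_x,M_{xx})-\nu\omega(\varphi W,M_{xx})-\big(\varphi(bW_x-\omega W),W\big)+(\varphi B,P).
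\end{equation}
Substitute $W_x=U_x-\kappa M_x$ and integrate by parts, using $\nu\varphi'=-2b\varphi$, $\nu\kappa=\rho$ and the formula for $U_{xx}$:
\begin{align*}
\nu b(\varphi U_x,M_{xx})&=\nu b\big[\varphi U_xM_x\big]_0^1+\big(\varphi(2b^2U_x-bZ),M_x\big)+b^2\kappa(\varphi M_x,M_x),\\
-\rho b(\varphi M_x,M_{xx})&=-\tfrac{\rho b}2\big[\varphi M_x^2\big]_0^1-b^2\kappa(\varphi M_x,M_x),\\
-\nu\omega(\varphi W,M_{xx})&=-\nu\omega\big[\varphi WM_x\big]_0^1+\omega\big(\varphi(\nu U_x-2bW),M_x\big)-\rho\omega(\varphi M_x,M_x).
\end{align*}
The weight was chosen so that the two terms with $b^2\kappa$ cancel. The third term on the right of \eqref{Pid} is at most $C\ell(\norm{M_x}+\ell)$. Hence
\begin{equation}\label{Pineq}
\begin{split}
\frac12\frac d{dt}(\varphi P,P)+\rho\omega(\varphi M_x,M_x)\le{}&C\ell\big(\norm{M_x}+\ell\big)+\norm B\norm P\\
&+\Big[\varphi M_x\big(\nu bU_x-\nu\omega W-\tfrac{\rho b}2M_x\big)\Big]_0^1 .
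\end{split}
\end{equation}

At $x=0$, relation \eqref{robin} gives $\nu M_x=k_0M+\Xi$ and $\nu U_x=k_0U+\Xi'$. The contribution of this endpoint is therefore at most
\[
C\big(M^2(0,t)+\ell^2\big)\le C\ell\big(\norm{M_x}+\ell\big).
\]

At $x=1$, let $j(t)=M_x(1,t)$. Then $U_x(1,t)=j'$, and \eqref{flux} gives $k_1W(1,t)=G_1-\nu j'$. Since $b\ge0$, the contribution of this endpoint is at most
\[
\frac{c_*}2(j^2)'+C|G_1||j|,\qquad c_*=\nu\varphi(1)\Big(b+\frac{\nu\omega}{k_1}\Big).
\]
By Young's inequality, \eqref{Pineq} becomes
\begin{equation}\label{Pfinal}
\frac d{dt}\big((\varphi P,P)-c_*j^2\big)+c\norm{M_x}^2\le C\big(\ell^2+\norm B\norm P+|G_1||j|\big).
\end{equation}
Interpolation and Lemma \ref{Llow} give $j^2\le\eta\norm P^2+C_\eta\norm{w_0}^2$ for every $\eta>0$. Also $\norm{P(1)}\le C\norm{w_0}$, by \eqref{mem} and Lemma \ref{Lglobal}. Integrate \eqref{Pfinal} over $(1,t)$, take $\eta$ small, and use \eqref{ell}. This gives
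\[
\norm{P(t)}^2+\int_1^t\norm{M_x}^2\,dt'\le C\norm{w_0}^2+C\norm{w_0}\sup_{1\le t'\le t}\norm{P(t')} .
\]
Taking the supremum over a bounded interval and applying Young's inequality, we bound the left side by $C\norm{w_0}^2$. Since $\nu M_{xx}=P+W$, Lemma \ref{Llow} finishes the proof.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $\nu,\rho,\delta,c_0,c_1>0$, $w_d\ge0$ and $\omega=\delta+\rho/\nu$. Consider \eqref{pde} with the feedback laws \eqref{v0}--\eqref{xi} and \eqref{g}, where $\varepsilon$ is fixed as in Lemma \ref{Lglobal}, independently of the initial datum. For every $w_0\in L^2(0,1)$ there is a unique global weak solution. If $\norm{w_0}\le R$, then
\begin{equation}\label{main1}
\sup_{t\ge0}e^{2\omega t}\big(\norm w^2+\norm z_1^2\big)+\int_0^\infty e^{2\omega t}\big(\norm w_1^2+\norm z^2\big)\,dt\le C_R\norm{w_0}^2,
\end{equation}
and, for all $t\ge\tau>0$,
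\begin{equation}\label{main2}
\norm{w(t)}_2+\norm{w_t(t)}_2+|v_0(t)|+|v_1(t)|\le C_{R,\tau}\,e^{-\omega t}\norm{w_0}.
\end{equation}
\end{theorem}
\begin{proof}
Existence and uniqueness are given by Theorem \ref{wp}. On $[0,1]$, Lemma \ref{Lglobal} and \eqref{mem} give $\norm m_2\le C\norm{w_0}$ and the corresponding part of \eqref{main1}. On $[1,\infty)$, estimate \eqref{main1} follows from Lemmas \ref{Llow} and \ref{Ltop}, because $W=U-\kappa M$.

The same lemmas and \eqref{fast1} show that $\norm{m(t)}_2^2+E(t)\le Ce^{-2\omega t}\norm{w_0}^2$ for all $t\ge0$. By Lemma \ref{Lsmooth}, $\norm u_2+\norm{u_t}_2\le C_{R,\tau}e^{-\omega t}\norm{w_0}$ for $t\ge\tau$. Finally, $w=u-\kappa m$, $w_t=u_t-\kappa(u-\omega m)$ and $v_i=w_x(i,t)$, which proves \eqref{main2}.
\end{proof}

\section{Existence and Uniqueness.}\label{s3}
Here we supply the well-posedness result and the difference estimate used in Section \ref{s2}.

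\begin{theorem}\label{wp}
Let the feedback $g$ satisfy \eqref{glip}. For every initial state in $H\times\R$, the closed loop system has a unique global weak solution.
\end{theorem}
\begin{proof}
First let $g\in L^2(0,T)$ be a given function. We take Faedo--Galerkin approximations $w^n,m^n$ in the span of $\cos(j\pi x)$, $0\le j\le n$, with $\xi^n$ given by the filter equation in \eqref{xi}. They satisfy the identity of Lemma \ref{Lenergy}. Hence $X^n$ is bounded in $L^\infty(H)\cap L^2(V)$, and $w^n$ is bounded in $L^4(C[0,1])$. The cosine projections are uniformly bounded on $H^1$, so $w^n_t$ is bounded in $L^{4/3}((H^1)')$.

By the Aubin--Lions lemma, a subsequence of $w^n$ converges strongly in $L^2(C[0,1])$, and therefore in $L^3(C[0,1])$. This allows passage to the limit in $w^nw^n_x$, in the cubic terms and in $\xi^n$. The mollification used in Lemma \ref{Lenergy} shows that the limit belongs to $C([0,T];H)$.

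Next, let $(X_1,\xi_1)$ and $(X_2,\xi_2)$ be weak solutions with possibly different inputs, and denote differences by a bar. Put $\pi_i=(w_1^2+w_1w_2+w_2^2)(i,t)\ge0$. Test the difference of the equations with $\bar X$, and the difference of the filter equations with $\bar\xi$. We obtain
\begin{align*}
\frac12\frac d{dt}\big(\norm{\bar X}_H^2+\bar\xi^2\big)+c\norm{\bar X}_V^2+\sum_i\gamma_i\pi_i\bar w^2(i)
\le{}&C\big(\norm{w_1}_1+\norm{w_2}_1\big)\norm{\bar w}_1\norm{\bar w}\\
&+(\omega+\gamma_0\pi_0)|\bar\xi||\bar w(0)|+|\bar g||\bar w(1)| .
\end{align*}
Now $\pi_0|\bar\xi||\bar w(0)|\le\pi_0\bar w^2(0)+\frac14\pi_0\bar\xi^2$, and $\pi_0\le C(\norm{w_1}_1^2+\norm{w_2}_1^2)$. Therefore
\begin{equation}\label{diff}
\frac d{dt}\big(\norm{\bar X}_H^2+\bar\xi^2\big)+c\norm{\bar X}_V^2\le C\big(1+\norm{w_1}_1^2+\norm{w_2}_1^2\big)\big(\norm{\bar X}_H^2+\bar\xi^2\big)+C\bar g^2 .
\end{equation}
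Gr\"onwall's inequality gives uniqueness for a given input and, by \eqref{glip}, for the closed loop system.

Finally, let $T\le1$. To each input in the unit ball of $L^2(0,T)$, assign the value of the feedback along the corresponding solution. By Lemma \ref{Lenergy}, \eqref{glip} and \eqref{diff}, both the size of this map and its Lipschitz constant are at most $C\sqrt T$, where $C$ depends only on a bound for $E(0)$. For small $T$ it is a contraction of the ball, and its fixed point gives a local closed loop solution. Lemma \ref{Lenergy} and \eqref{glip} imply $E'\le CE$, so this solution is global.
\end{proof}

\section{Optimality of the Decay Rate.}\label{s4}
In this section a \emph{trajectory} is any $w\in C([0,\infty);L^2)$ that solves \eqref{pde} in distributions, with $ww_x$ read as $\frac12(w^2)_x$. No boundary condition is imposed. The results therefore apply to all boundary controls, open loop or feedback, of any size.

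Zeros of the Laplace transform of a memory kernel are a known obstruction to controllability \cite{IP}. In our case the relevant symbol is
\[
\nu_\lambda=\nu+\frac\rho{\lambda+\delta}=\nu\,\frac{\lambda+\omega}{\lambda+\delta},
\]
which has a simple zero at $-\omega$.

\begin{theorem}\label{opt1}
Let $\beta>\omega$, and let $f\in L^2(0,1)$ not be the restriction of an entire function; for example, $0\ne f\in C_c^\infty(0,1)$. Then there is no sequence of trajectories $w^n$ with initial data $\epsilon_nf$, $\epsilon_n\downarrow0$, such that
\[
\norm{w^n(t)}\le C\epsilon_ne^{-\beta t}\qquad\text{for all $t\ge0$ and all $n$.}
\]
\end{theorem}
\begin{proof}
Suppose that such a sequence exists. Along a subsequence, $e^{\beta t}w^n/\epsilon_n$ converges weakly-$*$ in $L^\infty(0,\infty;L^2)$. Hence $\widehat{w^n}(\lambda)/\epsilon_n$ converges weakly in $L^2$ to a function $\Phi(\lambda)$ that is holomorphic for $\re\lambda>-\beta$. After division by $\epsilon_n$, the quadratic term is $O(\epsilon_n)$ in distributions. So
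\begin{equation}\label{Phi}
(\lambda+b\partial_x-\nu_\lambda\partial_x^2)\Phi(\lambda)=f
\end{equation}
for $\re\lambda>0$. By the identity theorem, \eqref{Phi} holds for $\re\lambda>-\beta$, $\lambda\ne-\delta$, and in particular near $-\omega$.

If $b=0$, put $\eta=\nu_\lambda/\lambda$, $Y=\lambda\Phi$ and $k=2$. If $b>0$, the equation $\nu_\lambda r^2-br-\lambda=0$ has a root $r_2(\lambda)$ that is holomorphic near $-\omega$, with $r_2(-\omega)=\omega/b$. The operator in \eqref{Phi} then equals $(b-\nu_\lambda r_2-\nu_\lambda\partial_x)(\partial_x-r_2)$, and we put
\[
\eta=\frac{\nu_\lambda}{b-\nu_\lambda r_2},\qquad Y=(b-\nu_\lambda r_2)(\partial_x-r_2)\Phi,\qquad k=1 .
\]
In both cases $\eta$ is a holomorphic coordinate centered at $-\omega$, the function $Y$ is holomorphic with values in $H^{-1}(0,1)$, and
\[
(1-\eta\,\partial_x^k)Y=f .
\]
Comparing Taylor coefficients gives $Y=\sum_{j\ge0}\eta^j\partial_x^{kj}f$. By Cauchy's estimates, $\norm{\partial_x^{2j}f}_{H^{-1}}\le C^{j+1}$ for all $j$. Now apply the inequality $\norm h_{C^1}\le C(\norm h_{H^{-1}}+\norm{\partial_x^4h}_{H^{-1}})$ to $h=\partial_x^{2j}f$. It shows that $\norm{\partial_x^jf}_\infty\le C^{j+1}$ for all $j$. Thus $f$ extends to an entire function, a contradiction.
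\end{proof}

The next result gives a lower bound at each fixed time.

\begin{theorem}\label{opt2}
Let $t_0>0$, let $(f_n)$ be orthonormal in $L^2$, and let $\epsilon_n\downarrow0$. Let $w^n$ be trajectories with initial data $\epsilon_nf_n$, of class $C^1$ near $t_0$ with values in $H^1$, such that
\[
\sup_{t\le t_0}\norm{w^n}^2+\int_0^{t_0}\norm{w^n}_1^2\,dt+\norm{w^n(t_0)}_2^2+\norm{w^n_t(t_0)}_1^2\le C\epsilon_n^2 .
\]
Then
\[
\lim_{n\to\infty}\frac{(w^n_{xx}(t_0),f_n)}{\epsilon_n}=\frac\rho{\nu^2}\,e^{-\omega t_0}.
\]
Consequently, no choice of controls gives \eqref{main1} together with a version of \eqref{main2} in which $e^{-\omega t}$ is replaced by $o(e^{-\omega t})$, or in which $\norm w_2$ is replaced by $\norm w_{2+\sigma}$ with $\sigma>0$.
\end{theorem}
\begin{proof}
By \eqref{mem}, which holds on $[0,t_0]$, we have $\norm{m^n}_2\le C\epsilon_n$ there. Since $w^n=m^n_t+\omega m^n-\kappa m^n$, the function
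\[
I^n:=\int_0^{t_0}e^{-\omega(t_0-t)}w^n\,dt=m^n(t_0)-\kappa\int_0^{t_0}e^{-\omega(t_0-t)}m^n\,dt
\]
also satisfies $\norm{I^n}_2\le C\epsilon_n$. Insert \eqref{mem} in $\nu w_{xx}=-\rho m_{xx}+w_t+(b+w)w_x$. At $t=t_0$ this gives
\[
\nu w^n_{xx}=\kappa e^{-\omega t_0}\epsilon_nf_n+\Big\{w^n_t+bw^n_x-\kappa\big(w^n+bI^n_x-\omega I^n\big)\Big\}+O(\epsilon_n^2)\qquad\text{in }L^2 .
\]
After division by $\epsilon_n$, the terms in braces are bounded in $H^1$, and hence relatively compact in $L^2$. Since $f_n$ tends weakly to zero, their inner products with $f_n$ tend to zero. This proves the limit.

Any time factor in \eqref{main2}, including its constant, must therefore be at least $\rho\nu^{-2}e^{-\omega t_0}$ at each $t_0\ge\tau$. A bound in $H^{2+\sigma}$ would make $w^n_{xx}(t_0)/\epsilon_n$ relatively compact in $L^2$, and the limit would be zero.
\end{proof}

\begin{remark}\label{rem}
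If $w_d^2\ge2(\nu\delta+\rho)$, the linearization of the closed loop system of \cite{SK} has infinitely many eigenvalues with $\re\lambda>-\omega$. Moving finitely many of its modes then cannot give the rate $\omega$, which explains our change of the law at $x=0$.

Indeed, the eigenvalue problem for that system is
\[
\nu_\lambda\phi''-b\phi'=\lambda\phi,\qquad\nu_\lambda\phi'(0)=k_0\phi(0),\qquad\nu_\lambda\phi'(1)=-k_1\phi(1).
\]
Let $r_2$ be as in the proof of Theorem \ref{opt1}. The other characteristic root is $r_1=b/\nu-b\kappa/(\nu s)-r_2$, and $\nu_\lambda r_1=b-\nu_\lambda r_2$. For small $s\ne0$, there is a nonzero solution exactly when
\[
\exp\Big(\frac{b\kappa}{\nu s}\Big)=h(s):=\frac{(\nu_\lambda r_2-k_0)(\nu_\lambda r_1+k_1)}{(\nu_\lambda r_1-k_0)(\nu_\lambda r_2+k_1)}\,e^{b/\nu-2r_2}.
\]
The function $h$ is holomorphic near $0$, and $h(0)=\frac{k_0(b+k_1)}{c_0k_1}e^{b/\nu-2\omega/b}>1$. For each large integer $j$, the map $s\mapsto b\kappa/[\nu(\log h(s)+2\pi ij)]$ is a contraction of a small disc about $0$. The resulting fixed points are distinct, and they have $\re s>0$ because $|h|>1$ on the disc.
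\end{remark}

\section{Conclusion.}\label{s5}
For the viscous Burgers' equation with kernel $\rho e^{-\delta t}$, the best rate of boundary stabilization to a constant state is $\delta+\rho/\nu$. One time-invariant Neumann feedback law attains it for all $L^2$ initial data, and does so in the $H^2$-norm away from $t=0$. The law requires the values of $\nu$, $\rho$ and $\delta$ and finitely many interior measurements. We have not studied its finite element approximation, an adaptive version, or whether boundary measurements alone can give the same rate.

\end{document}
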